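\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{{\mathbb B}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\wG}{\widehat G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Graph Laplacian preconditioners for VEMs]
{Graph Laplacian auxiliary space preconditioners for virtual element methods without quasi-uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Virtual element methods, auxiliary space preconditioner, graph Laplacian, small edges and faces, jump coefficients}

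\begin{abstract}
We construct auxiliary space preconditioners for conforming virtual element discretizations of second order elliptic equations with an arbitrary positive, elementwise constant coefficient. The auxiliary operator is a weighted graph Laplacian. Let $c_1,c_2$ be the stability constants of the discretization. On any mesh of simple polygons and for any polynomial degree, the condition number is at most $C\gamma^{-2}c_2/c_1$. Here $C$ is an absolute constant, and $\gamma\le1/4$ is the relative height of isosceles triangles that fit into the elements over their edges. On polyhedral meshes with uniformly star-shaped elements and faces, and for a fixed degree, the condition number is $O((c_2/c_1)\log n)$, where $n$ is the largest number of edges of a face. Edges and faces may be arbitrarily small and numerous. Examples show that no other choice of graph improves the factors $\gamma^{-2}$ and $\log n$ for the fictitious space version of the preconditioner.
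\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with preconditioners for virtual element methods (VEMs) applied to the problem
\begin{equation}\label{eqn:model}
 -\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
The domain $\Omega\subset\R^d$, $d=2,3$, is a polygon or a polyhedron. The coefficient $\kappa$ is a positive constant on each element of the mesh, and its values on different elements are unrelated.

The VEM \cite{Basic} works on polytopal meshes. Such meshes are often produced by agglomeration, by cutting, or from Voronoi diagrams, and then they contain edges and faces of very different sizes. The error analysis has been extended to cover many of these situations \cite{BLR,BS,CC}.

The theory of solvers is more restrictive. BDDC and FETI-DP methods have condition numbers that grow polylogarithmically with the subdomain size \cite{BPP2,BPP3}, and the two-dimensional bound is also polylogarithmic in the degree. Multigrid methods are analyzed in \cite{AMV,ABBV}, overlapping Schwarz methods in \cite{Calvo}, and auxiliary space methods for the mixed VEM in \cite{BN}. The recent Schwarz method of \cite{CH} for a discontinuous VEM is robust for quasi-monotone coefficients on meshes without small edges.

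The closest work is that of Zhu \cite{Zhu}, who applied the auxiliary space method \cite{Xu} with linear finite elements on a simplicial submesh. For a fixed degree, \cite[Theorem 3.6]{Zhu} bounds the condition number independently of the mesh size and of $\kappa$. It rests on Assumption (A) of that paper: each element has a shape regular and quasi-uniform triangulation whose edges include those of the element. This excludes small edges and bounds the number of edges. Whether quasi-uniformity can be relaxed is left open there.

We remove quasi-uniformity by changing the auxiliary space. Our auxiliary operator is the Laplacian of a weighted graph on the nodes of the mesh skeleton. Elementwise approximation by graph Laplacians was developed for finite elements in \cite{BHV,ACST}. Representing a high order trace by a low order form on clustered nodes is familiar from spectral elements \cite{Casarin}. Our three-dimensional form combines wire basket terms, as in \cite{DSW}, with long range interactions between faces, as in the discrete trace seminorm introduced for quasi-uniform meshes in \cite{BDT}. What is new here is the choice of weights for irregular polytopes, together with sharp estimates for them. In two dimensions the weights are logarithms of cross ratios.

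Let $c_1,c_2$ be the stability constants of the VEM and $k$ its degree. Our main result, Theorem~\ref{thm:main}, is that the fictitious space, additive and multiplicative preconditioners $B$ satisfy
\[
 \cK(BA)\le C\,\frac{c_2}{c_1}\,\gamma^{-2}\quad(d=2),\qquad
 \cK(BA)\le C(\gamma,k)\,\frac{c_2}{c_1}\,\log n\quad(d=3).
\]
For $d=2$ the constant $C$ is absolute, and in particular independent of $k$. The only geometric requirement is that each element contains an isosceles triangle of height $\gamma|e|$ over each of its edges $e$. This holds uniformly under Assumption (A) with quasi-uniformity deleted. It also holds for uniformly star-shaped elements with arbitrary edges. For $d=3$ it suffices that elements and faces are uniformly star-shaped, with $\gamma$ measuring the uniformity, and $n$ is the largest number of edges of a face. The number of faces of an element and the sizes of edges and faces do not enter. We know of no earlier VEM preconditioner with such bounds.

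Graph Laplacians have nearly linear time solvers for all weights. Hence, for bounded $\cK(BA)$, we also obtain a randomized solver of nearly linear cost for the statically condensed system, for every $\kappa$ (Corollary~\ref{cor:cost}). The standard stabilization by degrees of freedom does not have bounded $c_2/c_1$ when edges are small. We treat it separately, for a fixed degree and star-shaped elements with boundedly many vertices (Proposition~\ref{prop:dofi}). In three dimensions we do not prove uniformity in $k$, and we require star-shaped faces, which Assumption (A) does not.

Section~\ref{sec:vem} describes the meshes and the discretization. Section~\ref{sec:aux} constructs and analyzes the preconditioners. Section~\ref{sec:ex} shows that small edges can ruin the additive preconditioner of \cite{Zhu}, and that $\gamma^{-2}$ and $\log n$ are optimal for our fictitious space preconditioner whatever graph is used. Section~\ref{sec:con} concludes. We write $x\lesssim y$ for $x\le Cy$, and $x\simeq y$ for $x\lesssim y\lesssim x$. Unless stated otherwise, $C$ is absolute when $d=2$ and depends only on $\gamma$ and $k$ when $d=3$.

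\section{Virtual Element Methods}\label{sec:vem}

For a set $G$, we denote its diameter by $h_G$, the $L^2(G)$ norm by $\|\cdot\|_{0,G}$, and the $H^1(G)$ seminorm by $|\cdot|_{1,G}$. Let $\cT_h$ be a conforming partition of $\Omega$ into simple polygons or polyhedra $K$, with hanging nodes counted as vertices. Put $\kappa_K=\kappa|_K$. We assume the following for some $\gamma\in(0,1/4]$.
\begin{itemize}
\item[({\bf G2})] If $d=2$, then for every edge $e$ of every element $K$, an open isosceles triangle with base $e$ and height $\gamma|e|$ is contained in $K$.
\item[({\bf G3})] If $d=3$, then every $\overline K$ is the image of a closed ball of radius $h_K$ under a map that changes distances by factors in $[\gamma,1/\gamma]$. Every face $F$ is star-shaped with respect to a disc $D_F$ of radius $\gamma h_F$, with center $x_F$.
\end{itemize}
Every mesh of simple polygons satisfies ({\bf G2}) for some $\gamma$. A related height condition appears in \cite{CC}. If each edge of $K$ is the base of a triangle in $K$ with base angles bounded below, then $\gamma$ is bounded below. This covers all simple polygons agglomerated from shape regular triangles, however long or winding. It also covers uniformly star-shaped polygons, with the apex taken at the center. The first part of ({\bf G3}) holds for uniformly star-shaped polyhedra, by the radial map. With $n\ge3$ the largest number of edges of a face, we set
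\[
 \Lambda=\gamma^{-2}\quad(d=2),\qquad \Lambda=\log n\quad(d=3).
\]

Fix $k\ge1$ and put $\P_{-1}=\{0\}$. For a polygon or polyhedron $G$, let $Q_G$ be the $L^2$ projection onto $\P_{k-2}(G)$. Let $\Pi^\nabla_G$ be the projection onto $\P_k(G)$ that is orthogonal in the $H^1$ seminorm. On an element, its constant is fixed by the vertex average if $k=1$ and by the mean value if $k\ge2$. On a face $F$ it is fixed by the integral over $\partial F$.

For a polygon $G$, let $\B_k(\partial G)$ consist of the continuous functions on $\partial G$ that are polynomials of degree at most $k$ on each edge. On the faces of a polyhedron we use the spaces of \cite{Ahmad,BS}:
\begin{multline*}
 V_h^F=\{v\in H^1(F):\ v|_{\partial F}\in\B_k(\partial F),\ \Delta v\in\P_k(F),\\
 (v-\Pi_F^\nabla v,q)_F=0\ \text{ for all }q\in\P_k(F)\text{ with }Q_Fq=0\}.
\end{multline*}
They contain $\P_k(F)$, and $v|_{\partial F}$ and $Q_Fv$ are unisolvent for them. For a polyhedron $K$, let $\B_k(\partial K)$ consist of the continuous functions whose restriction to each face $F$ lies in $V_h^F$. In both dimensions,
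\begin{align*}
 V_h^K&=\{v\in H^1(K): v|_{\partial K}\in\B_k(\partial K),\ \Delta v\in\P_{k-2}(K)\},\\
 V_h&=\{v\in H_0^1(\Omega): v|_K\in V_h^K\text{ for all }K\in\cT_h\}.
\end{align*}
The data $v|_{\partial K}$ and $Q_Kv$ are unisolvent for $V_h^K$.

We describe traces by nodal values. Identify an edge with $[-1,1]$. Its \emph{edge nodes} are the points $\cos(j\pi/k)$, $0\le j\le k$. They divide it into $k$ open \emph{segments}. For a segment $I$, let $\delta_Ig$ be the increment of $g$ over $I$. For $y\in I$, let $z(y)$ be the nearer endpoint of $I$, and put $\sigma(y)=|y-z(y)|$. If $d=3$, we also place \emph{face nodes} in $D_F$, as a scaled copy of a fixed $\P_{k-2}$-unisolvent subset of the unit disc. We put $g_z=g(z)$ at edge nodes and $g_z=(Q_Fg)(z)$ at face nodes. These values are coordinates on $\B_k(\partial K)$. They are obtained from the usual degrees of freedom by a change of basis on each edge and face.

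The discrete form is $a_h=\sum_Ka_h^K$, where
\[
 a_h^K(v,w)=\kappa_K(\nabla\Pi_K^\nabla v,\nabla\Pi_K^\nabla w)_K+s^K(v-\Pi_K^\nabla v,w-\Pi_K^\nabla w)
\]
and $s^K$ is symmetric and positive semidefinite. The form $a_h^K$ is definite on $V_h^K\cap H_0^1(K)$. Indeed, for such $v$, the condition $\nabla\Pi_K^\nabla v=0$ gives $(v,\Delta p)_K=0$ for all $p\in\P_k$, and so $|v|_{1,K}^2=-(v,\Delta v)_K=0$.

For a function $g$ on $\partial K$ define
\begin{align*}
 E_K(g)&=\min\{|u|_{1,K}^2:u\in H^1(K),\ u|_{\partial K}=g\},\\
 S_K(g)&=\min\{a_h^K(v,v):v\in V_h^K,\ v|_{\partial K}=g\}.
\end{align*}
Thus $S_K$ is the statically condensed element matrix. Our stability assumption is the following.
\begin{itemize}
\item[({\bf S})] There are $0<c_1\le1\le c_2$ such that, for all $K$ and all $g\in\B_k(\partial K)$,
\[
 c_1\kappa_KE_K(g)\le S_K(g)\le c_2\kappa_KE_K(g).
\]
\end{itemize}
The harmonic extension of $g$ lies in $V_h^K$. Hence ({\bf S}) follows from the usual condition $c_1\kappa_K|v|_{1,K}^2\le a_h^K(v,v)\le c_2\kappa_K|v|_{1,K}^2$ on $V_h^K$, which is assumed in \cite{Zhu}. Remark~\ref{rem:stab} gives a computable form that satisfies ({\bf S}) with $c_2/c_1\lesssim\Lambda$.

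Let $A$ be the matrix of $a_h$ on $V_h$. The VEM for \eqref{eqn:model} is a linear system $Au_h=b$. We write $(\cdot,\cdot)_A$ for $a_h$, and $\cK(BA)=\lambda_{\max}(BA)/\lambda_{\min}(BA)$.

\section{Auxiliary Space Preconditioner}\label{sec:aux}

A \emph{graph form} on $K$ is a quadratic form $G_K=\sum w_{ij}(\xi_i-\xi_j)^2$ with weights $w_{ij}\ge0$. Its variables are the nodal values of $g\in\B_k(\partial K)$ and possibly some extra variables $c$. Each extra variable belongs to $K$ alone and is coupled to some node by a positive weight. We put
\[
 \wG_K(g)=\min_cG_K(g,c).
\]
The auxiliary space $V_h^c$ consists of the vectors of all nodal values and extra variables, with zero values at the nodes on $\partial\Omega$. Let $A_c$ be the matrix of $\sum_K\kappa_KG_K$ on $V_h^c$. It is a graph Laplacian with Dirichlet conditions.

Let $V_0\subset V_h$ consist of the functions that vanish on all element boundaries. Let $\cR_0$ be the exact solver on $V_0$. It acts element by element, and it is zero if $k=1$. The prolongation $\Pi:V_h^c\to V_h$ assigns to $w$ the function that has the same nodal values and is $a_h$-orthogonal to $V_0$. Finally, let $\cR$ be a symmetric smoother such that the spectrum of $\cR A$ lies in $(0,1]$, for instance symmetric Gauss--Seidel. We define
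\begin{align}
 B_{\rm fict}&=\cR_0+\Pi A_c^{-1}\Pi^t,\label{eqn:Bfict}\\
 B_{\rm add}&=\cR+B_{\rm fict},\\
 I-B_{\rm mul}A&=(I-\cR A)(I-B_{\rm fict}A)(I-\cR A).\label{eqn:Bmul}
\end{align}
In this setting the fictitious space lemma takes the following form.

\begin{theorem}[cf.\ \cite{Nep,Xu}]\label{thm:abstract}
Suppose that $0<\alpha\le1\le\beta$ and
\begin{equation}\label{eqn:local}
 \alpha\kappa_K\wG_K\le S_K\le\beta\kappa_K\wG_K\qquad\text{for all }K\in\cT_h,
\end{equation}
and that $A$ is positive definite. Then each preconditioner $B$ in \eqref{eqn:Bfict}--\eqref{eqn:Bmul} satisfies $\cK(BA)\le2\beta/\alpha$.
\end{theorem}

\begin{proof}
Let $S$ and $\wG$ be the matrices of $\sum_KS_K$ and $\sum_K\kappa_K\wG_K$ in nodal coordinates. Then $\alpha\wG\le S\le\beta\wG$, so $\wG$ and $A_c$ are positive definite. The splitting $V_h=V_0\oplus\Pi V_h^c$ is $A$-orthogonal. On the first summand, $B_{\rm fict}A$ is the identity. On the second it is $\wG^{-1}S$, by block elimination of the extra variables. Hence the spectrum of $B_{\rm fict}A$ lies in $[\alpha,\beta]$, and that of $B_{\rm add}A$ lies in $[\alpha,1+\beta]$. With $v'=(I-\cR A)v$ we have $\|v'\|_A\le\|v\|_A$ and
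\[
 (B_{\rm mul}Av,v)_A=\|v\|_A^2-\|v'\|_A^2+(B_{\rm fict}Av',v')_A .
\]
So the spectrum of $B_{\rm mul}A$ also lies in $[\alpha,\beta]$.
\end{proof}

By ({\bf S}), it remains to approximate $E_K$ by a graph form. In both dimensions we split the $H^{1/2}$ seminorm into a near field and a far field. Let $\Gamma$ be the unit circle if $d=2$, and the boundary of an element if $d=3$. Let $Z\subset\Gamma$ be finite and nonempty, and put $\rho=\dist(\cdot,Z)$. Define
\begin{align*}
 [g]^2&=\int_\Gamma\!\int_\Gamma\frac{|g(x)-g(y)|^2}{|x-y|^d}\,dx\,dy,\\
 [g]_\rho^2&=\int_\Gamma\!\int_\Gamma\frac{|g(x)-g(y)|^2}{(|x-y|+\rho(x)+\rho(y))^d}\,dx\,dy .
\end{align*}

\begin{lemma}\label{lem:split}
Let $g\in H^1(\Gamma)$ and $\bar g\in L^2(\Gamma)$, and put
\[
 R=\int_\Gamma\big(\rho^{-1}|g-\bar g|^2+\rho|\nabla g|^2\big).
\]
Then $[g]^2\lesssim[\bar g]_\rho^2+R$ and $[\bar g]_\rho^2\lesssim[g]^2+R$.
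\end{lemma}

\begin{proof}
All terms scale alike and change by bounded factors under bi-Lipschitz maps. We may therefore take $\Gamma$ to be the unit sphere and measure all distances geodesically. Since $\int_\Gamma(|x-y|+t)^{-d}dy\lesssim1/t$, we have $[g-\bar g]_\rho^2\lesssim R$. Also $[g]_\rho\le[g]$. So it suffices to prove
\[
 [g]^2\lesssim[g]_\rho^2+\int_\Gamma\rho|\nabla g|^2 .
\]
If $|x-y|\ge\rho(x)/2$, then $\rho(x)+\rho(y)\le5|x-y|$. These pairs contribute at most $C[g]_\rho^2$.

For the other pairs, write $y=x_t$, where $s\mapsto x_s$ is the unit speed geodesic from $x$ in a direction $\xi$, and $t<\rho(x)/2$. Then $dy\le t^{d-2}dt\,d\xi$ and
\[
 |g(x)-g(y)|^2\le t\int_0^t|\nabla g(x_s)|^2ds .
\]
Moreover $t<\rho(x_s)$ for $s\le t$. The geodesic flow preserves $dx\,d\xi$. So these pairs contribute at most
\[
 \int_0^\infty\frac1t\int_0^t\iint|\nabla g(x)|^2\,\mathbf 1_{\{t<\rho(x)\}}\,dx\,d\xi\,ds\,dt
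 \lesssim\int_\Gamma\rho|\nabla g|^2 .\qedhere
\]
\end{proof}

We now treat $d=2$. The degree enters only through the next lemma. For an edge or a segment $I$ of $K$, let $T_I$ be the open isosceles triangle in $K$ with base $I$ and height $\gamma|I|/3$.

\begin{lemma}\label{lem:cheb}
Let $p\in\P_k(e)$, and let $u\in H^1(T_e)$ have trace $p$ on the edge $e$. Then
\[
 \sum_{I\subset e}|I|\,\|p'\|_{0,I}^2\lesssim\sum_{I\subset e}(\delta_Ip)^2\lesssim\gamma^{-1}|u|_{1,T_e}^2 .
\]
\end{lemma}

\begin{proof}
Take $e=[-1,1]$. Write $P(\theta)=p(\cos\theta)=\sum_{i=0}^ka_i\cos i\theta$ and $\tau^2=k^{-1}\sum_i i^2a_i^2$. Up to sign, the increments of $p$ are
\[
 2\sum_{i=1}^ka_i\sin\frac{i\pi}{2k}\,\sin\frac{i(2j+1)\pi}{2k},\qquad 0\le j<k .
\]
The vectors $\big(\sin\frac{i(2j+1)\pi}{2k}\big)_j$, $1\le i\le k$, are orthogonal, with squared length $k/2$ or $k$. Hence $\sum_I(\delta_Ip)^2\simeq\tau^2$.

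If $I$ does not end at $\pm1$, then $|I|\lesssim k^{-1}\sin\theta$ whenever $\cos\theta\in I$. Since $p'(x)^2|dx|=P'(\theta)^2d\theta/\sin\theta$, these segments contribute at most $Ck^{-1}\int_0^\pi P'^2\lesssim\tau^2$ to the first sum. For the end segments we use $|I|\lesssim k^{-2}$ and $\|p'\|_{L^\infty(e)}\le\sum_i i^2|a_i|\le k^2\tau$. This proves the first inequality.

Stretch $T_e$ vertically by the factor $1/\gamma$, and extend from the resulting fixed triangle. This gives a function $U$ on $\R^2$ with trace $p$ on $e$ and $|U|_{1,\R^2}^2\lesssim\gamma^{-1}|u|_{1,T_e}^2$. The map $\zeta\mapsto(\zeta+\zeta^{-1})/2$ is conformal from $\{|\zeta|>1\}$ onto $\R^2\setminus e$. The pullback of $U$ has the same Dirichlet integral, and its boundary values are $P$. By Dirichlet's principle, $|U|_{1,\R^2}^2\ge\pi\sum_i ia_i^2\ge\pi\tau^2$.
\end{proof}

From each segment $I$ of $\partial K$ remove its \emph{gap}, the open middle part of length $\gamma|I|$. What remains is a family of disjoint closed arcs $C_z$, one around each node $z$. Let $\Psi$ be a $2$-quasiconformal map of $K$ onto the unit disc. It extends to a homeomorphism of the closures, and it changes Dirichlet integrals by at most a factor $2$ \cite{Ahlfors}. Put $J_z=\Psi(C_z)$. If $J_z$ and $J_{z'}$ have endpoints $a,b$ and $a',b'$, in the cyclic order $a,b,a',b'$, set
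\begin{equation}\label{eqn:w2}
 w_{zz'}=\int_{J_z}\!\int_{J_{z'}}\frac{dx\,dy}{|x-y|^2}=\log\frac{|a-a'|\,|b-b'|}{|b-a'|\,|a-b'|}.
\end{equation}
The graph form has no extra variables. It is
\begin{equation}\label{eqn:G2}
 G_K(g)=\gamma^{-1}D(g)+W(g),
\end{equation}
where
\[
 D(g)=\sum_{I\subset\partial K}(\delta_Ig)^2,\qquad W(g)=\sum_{z\ne z'}w_{zz'}(g_z-g_{z'})^2 .
\]

\begin{remark}\label{rem:map}
Only the images of the endpoints of the gaps are needed. Bishop \cite[Theorem 2]{Bishop} computes, for any simple polygon with $m$ vertices, their images under some $2$-quasiconformal map onto the disc in $O(m)$ operations, with an absolute constant. We apply this with the endpoints of the gaps added as vertices. If $K$ is star-shaped with respect to a disc, one may simply project radially from its center. The constants below then also depend on the dilatation of the radial map, which is controlled by the star-shapedness.
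\end{remark}

\begin{lemma}\label{lem:2d}
Under {\rm({\bf G2})}, the form \eqref{eqn:G2} satisfies
\[
 E_K(g)\lesssim G_K(g)\lesssim\gamma^{-2}E_K(g)\qquad\text{for all }g\in\B_k(\partial K).
\]
\end{lemma}

\begin{proof}
Let $\tilde g$ be the continuous function that equals $g_z$ on each $C_z$ and is linear on each gap. We shall prove
\begin{equation}\label{eqn:three}
 D(g)\lesssim\gamma^{-1}E_K(g),\qquad E_K(\tilde g-g)\lesssim\gamma^{-1}D(g),\qquad E_K(\tilde g)\simeq W(g).
\end{equation}
Since $E_K^{1/2}$ is a seminorm, these give $E_K(g)\lesssim G_K(g)$ and $G_K(g)\lesssim E_K(g)+\gamma^{-1}D(g)\lesssim\gamma^{-2}E_K(g)$.

\emph{Step 1: the first two estimates.}
The triangle in ({\bf G2}) has base angle $\theta$ with $\tan\theta=2\gamma$. The base angle of $T_e$ has tangent $2\gamma/3\le\tan(\theta/2)$. So a point of $T_e$ is closer to $e$ than to the legs of the larger triangle. Its nearest point on $\partial K$ is therefore unique and interior to $e$. Hence the triangles $T_e$ are disjoint, and so are the triangles $T_I$ over the segments. Applying Lemma~\ref{lem:cheb} to the harmonic extension of $g$ gives the first estimate.

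Put $f=\tilde g-g$. In coordinates along $I$, the triangle $T_I$ is $\{(x,y):x\in I,\ 0<y<\eta(x)\}$ with $\eta=2\gamma\sigma/3$. The function $\chi_I=f(x)(1-y/\eta(x))$ equals $f$ on $I$ and vanishes on the legs. It satisfies
\[
 |\chi_I|_{1,T_I}^2\lesssim\int_I\big(\eta f'^2+f^2/\eta\big).
\]
Outside the gap, $f(x)=g(z(x))-g(x)$. In the gap, $|f|$ is at most the oscillation of $g$ on $I$, and $\sigma\ge3|I|/8$. In both cases $f^2\lesssim\sigma\|g'\|_{0,I}^2$. Also
\[
 \|\tilde g'\|_{0,I}^2=(\delta_Ig)^2/(\gamma|I|)\le\gamma^{-1}\|g'\|_{0,I}^2 .
\]
Thus $|\chi_I|_{1,T_I}^2\lesssim\gamma^{-1}|I|\,\|g'\|_{0,I}^2$. The sum of the $\chi_I$, extended by zero, has trace $f$. So Lemma~\ref{lem:cheb} gives the second estimate.

\emph{Step 2: freeing the gaps.}
Let $E^*(g)$ be the infimum of $|u|_{1,K}^2$ over all $u\in H^1(K)\cap C(\overline K)$ with $u=g_z$ on every $C_z$. Clearly $E^*(g)\le E_K(\tilde g)$. We prove the reverse bound up to a constant.

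Let $\omega_I$ be the rectangle of height $\gamma|I|/6$ over the middle part of $I$ of length $2\gamma|I|$. It has a fixed shape, and it lies in $T_I$ because $\gamma\le1/4$. Let $z,z'$ be the endpoints of $I$. If $u=g_z$ on $C_z$ and $u=g_{z'}$ on $C_{z'}$, then $u$ takes these values on the outer quarters of the base of $\omega_I$. Friedrichs' inequality gives
\begin{equation}\label{eqn:fried}
 |\delta_Ig|\lesssim\frac{\|u-g_z\|_{0,\omega_I}+\|u-g_{z'}\|_{0,\omega_I}}{\gamma|I|}\lesssim|u|_{1,\omega_I}.
\end{equation}
Choose $\varphi$ on $\omega_I$ with $0\le\varphi\le1$ and $|\nabla\varphi|\lesssim(\gamma|I|)^{-1}$, equal to $1$ on the gap and to $0$ on the top and lateral sides. On each $\omega_I$ replace $u$ by $u+\varphi\,(\tilde g(x)-u)$. The new function has trace $\tilde g$. By \eqref{eqn:fried}, its energy is at most $C|u|_{1,K}^2$. Hence $E^*(g)\simeq E_K(\tilde g)$.

\emph{Step 3: the images of the gaps are short.}
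The weights \eqref{eqn:w2} are M\"obius invariant. So we may assume that the three cube roots of unity lie in three different arcs $J_z$. Let $J,J'$ be consecutive arcs with $|J|\le|J'|$. Their complement consists of the image of a gap, of length $\ell$, and another arc $J''$. We claim that
\begin{equation}\label{eqn:gap}
 |J|\ge\lambda\ell\qquad\text{with an absolute constant }\lambda\in(0,1].
\end{equation}
Let $r=\dist(J,J')$, and suppose that $r>|J|$. Take the logarithmic cutoff between the radii $|J|$ and $r$ around a point of $J$. It equals $1$ on $J$ and $0$ on $J'$, and its energy is at most $2\pi/\log(r/|J|)$. By \eqref{eqn:fried}, applied to its composition with $\Psi$, this energy is bounded below. Thus in all cases $r\lesssim|J|$, and so $\min(\ell,|J''|)\lesssim|J|$.

If $\ell\le|J''|$, this is \eqref{eqn:gap}. Otherwise $|J''|\lesssim|J|$. The arc $J\cup J''$ contains two cube roots of unity, so $|J|+|J''|\ge2\pi/3$. Hence $\ell\le2\pi\lesssim|J|$, and \eqref{eqn:gap} follows again.

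\emph{Step 4: $E^*\simeq W$.}
By Douglas' formula \cite{Douglas}, the harmonic extension of a function $v$ on the unit circle has energy $[v]^2/(2\pi)$. If $u$ is admissible for $E^*(g)$, it follows that $W(g)\le[u\circ\Psi^{-1}]^2\lesssim|u|_{1,K}^2$. So $W(g)\lesssim E^*(g)$.

Conversely, let $v$ equal $g_z$ on each $J_z$ and be linear in arc length in between. Then $E^*(g)\lesssim[v]^2$. Let $J_z^+$ be the union of $J_z$ and the nearer halves of the two adjoining gap images, and put $\bar v=g_z$ on $J_z^+$. Apply Lemma~\ref{lem:split} with $Z$ the set of endpoints of the arcs $J_z$. The integrand of $R$ vanishes on these arcs, and the image of the gap of $I$ contributes at most $C(\delta_Ig)^2$. Therefore
\[
 [v]^2\lesssim[\bar v]_\rho^2+D(g).
\]
For consecutive nodes, restrict \eqref{eqn:w2} to the subarcs of length $\lambda\ell$ next to the gap. This gives $w_{zz'}\ge\lambda^2/9$, and so $D(g)\lesssim W(g)$.

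Finally, define $\Phi:J_z^+\to J_z$ as follows. It is the identity on $J_z$. It sends the point at arc distance $s$ outside an endpoint to the point at arc distance $\lambda s$ inside. This is possible by \eqref{eqn:gap}. The image of arc length under $\Phi$ is at most $1+2/\lambda$ times arc length. Also $|\Phi x-x|\lesssim\rho(x)$, so
\[
 |\Phi x-\Phi y|\lesssim|x-y|+\rho(x)+\rho(y).
\]
A change of variables now gives $[\bar v]_\rho^2\lesssim W(g)$. This completes the proof of \eqref{eqn:three}.
\end{proof}

We turn to $d=3$. For an edge node $z\in\partial F$, let $\ell_{z,F}$ be half the total length of the two segments of $\partial F$ that end at $z$. For a face node of $F$, put $\ell_{z,F}=h_F$. For distinct faces $F,F'$ of $K$, set
\begin{equation}\label{eqn:w3}
 w_{FF'}=\sum_{z\in\partial F}\sum_{z'\in\partial F'}\int_0^{\ell_{z,F}}\!\!\int_0^{h_F}\!\!\int_0^{\ell_{z',F'}}\!\!\int_0^{h_{F'}}
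 \frac{dt'\,ds'\,dt\,ds}{(|z-z'|+s+t+s'+t')^3}.
\end{equation}
Each integral is a signed sum of sixteen values of $\frac12r\log r$, since the fourth derivative of this function is $r^{-3}$. The graph form has one extra variable $c_F$ for each face of $K$:
\begin{equation}\label{eqn:G3}
 G_K(g,c)=\log n\sum_F\sum_{z\in\overline F}\ell_{z,F}(g_z-c_F)^2+\sum_{F\ne F'}w_{FF'}(c_F-c_{F'})^2 .
\end{equation}
By equivalence of norms on polynomial spaces,
\begin{equation}\label{eqn:NF}
 \sum_{z\in\overline F}\ell_{z,F}u_z^2\simeq N_F(u):=\|u\|_{0,\partial F}^2+h_F^{-1}\|Q_Fu\|_{0,F}^2,\qquad u\in V_h^F .
\end{equation}

Let $Z$ be the set of edge nodes of $K$, and $\rho=\dist(\cdot,Z)$. We parametrize a face by $x=x_F+(1-t)(y-x_F)$, with $y\in\partial F$ and $0<t<1$. Then
\begin{equation}\label{eqn:rho}
 dx\simeq(1-t)h_F\,dt\,dy,\qquad \rho(x)\simeq|x-z(y)|\simeq\sigma(y)+th_F .
\end{equation}
The first relation holds because the line of each edge has distance at least $\gamma h_F$ from $x_F$. For the second, note that $\rho(x)\le|x-z(y)|\le\sigma(y)+th_F$. To prove the lower bound, recall from ({\bf G3}) that any two points of $\partial K$ are joined on $\partial K$ by a path of length comparable to their distance. The face $F$ contains the disc of radius $\gamma th_F$ around $x$, so $th_F\lesssim\rho(x)$.

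Next let $y\in I$, and let $F'$ be the other face of $K$ at $I$. A path on $\partial K$ from $y$ to $Z$ must meet $\partial F\setminus I$ or $\partial F'\setminus I$. The open sector with apex $x_F$ spanned by $I$ does not meet $\partial F\setminus I$. Its two rays make angles with $I$ whose sines are at least $\gamma$. Thus $\dist(y,\partial F\setminus I)\ge\gamma\sigma(y)$, and the same holds for $F'$. Consequently $\sigma(y)\lesssim\rho(y)\le\rho(x)+th_F\lesssim\rho(x)$, which proves \eqref{eqn:rho}.

We use two theorems of Dahlberg \cite{D79,D80} on Lipschitz domains; see also \cite{Kenig} for the plane and \cite[Section 5]{JK}. Their constants depend only on the Lipschitz character, which for a face is controlled by $\gamma$. Let $h_F=1$ and $r_F=\dist(\cdot,\partial F)$. Write $\|\cdot\|_s$ for the norm of $L^s(\partial F)$, and $Hf$ for the harmonic extension of $f$ to $F$. Put
\[
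 \phi^*(y)=\sup\{|\phi(x)|:x\in F,\ |x-y|\le2r_F(x)/\gamma\}.
\]
First, there is $p\in(1,2)$, depending only on $\gamma$, such that for bounded $f$
\begin{equation}\label{eqn:D1}
 \|(Hf)^*\|_s\lesssim\|f\|_s,\qquad p\le s\le\infty .
\end{equation}
Second, every harmonic function $\phi\in C(\overline F)$ satisfies
\begin{equation}\label{eqn:D2}
 \|\phi\|_2^2\lesssim|\phi(x_F)|^2+\int_Fr_F|\nabla\phi|^2 .
\end{equation}

\begin{lemma}\label{lem:face}
Assume {\rm({\bf G3})}. Let $u\in V_h^F$ and $f=u|_{\partial F}$. Then
\begin{align}
 \min_{c\in\R}N_F(u-c)&\lesssim|u|_{1/2,F}^2:=\int_F\!\int_F\frac{|u(x)-u(y)|^2}{|x-y|^3}\,dx\,dy,\label{eqn:f1}\\
 h_F|u-Hf|_{1,F}^2+h_F^{-1}\|u\|_{0,F}^2&\lesssim N_F(u),\label{eqn:f2}\\
 \int_F\big(\rho^{-1}u^2+\rho|\nabla u|^2\big)&\lesssim(\log n)\,N_F(u).\label{eqn:f3}
\end{align}
\end{lemma}

\begin{proof}
We may take $h_F=1$ and $x_F=0$. Then $|\partial F|\lesssim1$. If $\Delta v\in\P_k$, test $\Delta v$ against itself times a fixed smooth bump in $D_F$, and integrate by parts twice. This gives
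\begin{equation}\label{eqn:inv}
 \|\Delta v\|_{0,F}\lesssim\|v\|_{0,F}.
\end{equation}

For a bounded function $v$ on $\partial F$, put $P_tv(y)=(Hv)((1-t)y)$. Since $r_F((1-t)y)\ge\gamma t$, we have $|P_tv(y)|\le(Hv)^*(y')$ for all $y'\in\partial F$ with $|y'-y|\le t$. These points form a set of length at least $t$. So \eqref{eqn:D1} gives $\|P_tv\|_\infty\lesssim t^{-1/p}\|v\|_p$. With H\"older's inequality and $\nu=1/p-1/2>0$, we obtain
\begin{equation}\label{eqn:Pt}
 \|P_tv\|_s\lesssim\|v\|_s\quad(s\ge p),\qquad \|P_tv\|_2\lesssim t^{-\nu}\|v\|_p .
\end{equation}
In particular $\|Hf\|_{0,F}\lesssim\|f\|_2$.

\emph{Proof of \eqref{eqn:f1}.}
Subtract the mean value, so that $\|u\|_{0,F}\lesssim|u|_{1/2,F}$. By \eqref{eqn:inv}, there is $q\in\P_{k+2}$ with $\Delta q=\Delta u$ whose coefficients are bounded by $C|u|_{1/2,F}$. Then $\phi=u-q$ is harmonic, and $\|\phi\|_{0,F}+|\phi|_{1/2,F}\lesssim|u|_{1/2,F}$. The mean value property gives $|\phi(0)|\lesssim\|\phi\|_{0,F}$ and
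\[
 r_F(x)|\nabla\phi(x)|^2\lesssim r_F(x)^{-3}\int_{|y-x|<r_F(x)}|\phi(y)-\phi(x)|^2dy .
\]
The integral of the right side over $F$ is at most $|\phi|_{1/2,F}^2$. By \eqref{eqn:D2}, $\|u\|_{0,\partial F}\lesssim|u|_{1/2,F}$. Since $\|Q_Fu\|_{0,F}\le\|u\|_{0,F}$, this proves \eqref{eqn:f1}.

\emph{Proof of \eqref{eqn:f2}.}
For $q=\Pi_F^\nabla u$ we have
\[
 |q|_{1,F}^2=-(Q_Fu,\Delta q)_F+(f,\partial_{\mathbf n}q)_{\partial F}\lesssim N_F(u)^{1/2}|q|_{1,F}.
\]
Also $\int_{\partial F}q=\int_{\partial F}f$, so $\|q\|_{0,F}^2\lesssim N_F(u)$. By the definition of $V_h^F$, the $L^2$ projection of $u$ onto $\P_k$ is $u_k=Q_Fu+q-Q_Fq$. Thus $\|u_k\|_{0,F}^2\lesssim N_F(u)$. For $b=u-Hf\in H_0^1(F)$, \eqref{eqn:inv} and Friedrichs' inequality now give
\[
 |b|_{1,F}^2=-(\Delta b,u_k-Hf)_F\lesssim|b|_{1,F}N_F(u)^{1/2}.
\]
This proves \eqref{eqn:f2}.

\emph{Proof of \eqref{eqn:f3}.}
We have $r_F\lesssim\rho\le1$. So Hardy's inequality $\|b/r_F\|_{0,F}\lesssim|b|_{1,F}$ and \eqref{eqn:f2} bound the contribution of $b$. It remains to treat $\phi=Hf$. By \eqref{eqn:rho},
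\[
 \int_F\rho^{-1}\phi^2\lesssim\int_0^1\!\int_{\partial F}\frac{|P_tf|^2}{\sigma+t}\,dy\,dt .
\]
Write $f=\sum_If_I$ with $f_I=f\mathbf 1_I$, where the sum has $\mu\le nk$ terms. Fix $L\ge2$. For each $t$, split the sum into short segments ($|I|<t/L$), long segments ($|I|>Lt$), and the rest. We estimate the three parts by \eqref{eqn:Pt}.

Since $\|f_I\|_p\le|I|^\nu\|f_I\|_2$, the short segments contribute at most a constant times
\[
 \mu\sum_I\|f_I\|_2^2\int_{L|I|}^\infty\Big(\frac{|I|}t\Big)^{2\nu}\frac{dt}t\lesssim\mu L^{-2\nu}\|f\|_2^2 .
\]
For the long segments, use the inverse inequality $\|f_I\|_4^2\lesssim|I|^{-1/2}\|f_I\|_2^2$ and the bound $\|(\sigma+t)^{-1}\|_2^2\le2\mu/t$. They contribute at most a constant times
\[
 \mu\sum_I\|f_I\|_4^2\int_0^{|I|/L}\Big(\frac\mu t\Big)^{1/2}dt\lesssim\mu^{3/2}L^{-1/2}\|f\|_2^2 .
\]
The $f_I$ are orthogonal, so the remaining segments contribute at most a constant times
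\[
 \sum_I\|f_I\|_2^2\int_{|I|/L}^{L|I|}\frac{dt}t=2(\log L)\|f\|_2^2 .
\]
The choice $L=\mu^{\max(3,1/(2\nu))}$ yields
\begin{equation}\label{eqn:log}
 \int_F\rho^{-1}\phi^2\lesssim(\log n)\|f\|_2^2 .
\end{equation}

For the gradient term, define $\psi((1-t)y)=f(y)\max(0,1-t/\sigma(y))$. On its support we have $t\le\sigma\le1/2$ and $\rho\simeq\sigma$, and also $|\nabla\psi|\lesssim|f'|+|f|/\sigma$. With the inverse inequality on each segment, this gives
\[
 \int_F\big(\rho^{-1}\psi^2+\rho|\nabla\psi|^2\big)\lesssim\int_{\partial F}\big(f^2+\sigma^2f'^2\big)\lesssim\|f\|_2^2 .
\]
The function $\rho\psi$ is Lipschitz, and $\rho(\phi-\psi)\in H_0^1(F)$. Testing $\Delta\phi=0$ with the latter gives
\[
 \int_F\rho|\nabla\phi|^2=\int_F\rho\,\nabla\phi\cdot\nabla\psi-\int_F(\phi-\psi)\nabla\rho\cdot\nabla\phi .
\]
Since $|\nabla\rho|\le1$, the Cauchy--Schwarz inequality and \eqref{eqn:log} show that
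\[
 \int_F\rho|\nabla\phi|^2\lesssim\int_F\big(\rho|\nabla\psi|^2+\rho^{-1}(\phi^2+\psi^2)\big)\lesssim(\log n)\|f\|_2^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:3d}
Under {\rm({\bf G3})}, the form \eqref{eqn:G3} satisfies
\[
 E_K(g)\lesssim\wG_K(g)\lesssim(\log n)E_K(g)\qquad\text{for all }g\in\B_k(\partial K).
\]
\end{lemma}

\begin{proof}
The trace theorem on a ball and ({\bf G3}) give $E_K(g)\simeq[g]^2$, with $\Gamma=\partial K$. Given $c$, let $\bar g=c_F$ on each face $F$. We claim that
\begin{equation}\label{eqn:far}
 [\bar g]_\rho^2\simeq\sum_{F\ne F'}w_{FF'}(c_F-c_{F'})^2 .
\end{equation}
Let $x\in F$ and $x'\in F'$ have parameters $(y,t)$ and $(y',t')$. By \eqref{eqn:rho},
\[
 |x-x'|+\rho(x)+\rho(x')\simeq|z(y)-z(y')|+\sigma(y)+th_F+\sigma(y')+t'h_{F'} .
\]
The set $\{y\in\partial F:z(y)=z\}$ consists of two half segments of total length $\ell_{z,F}$. So for nonincreasing $\varphi\ge0$,
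\[
 \int_{\{z(y)=z\}}\varphi(\sigma(y))\,dy\simeq\int_0^{\ell_{z,F}}\varphi,\qquad
 \int_0^1(1-t)\varphi(th_F)\,h_F\,dt\simeq\int_0^{h_F}\varphi .
\]
Applying these relations in each of the four variables gives \eqref{eqn:far}.

By \eqref{eqn:f3}, the quantity $R$ in Lemma~\ref{lem:split} satisfies
\[
 R\lesssim\log n\sum_FN_F(g-c_F).
\]
That lemma, \eqref{eqn:NF} and \eqref{eqn:far} give $[g]^2\lesssim G_K(g,c)$ for every $c$. This is the first inequality.

For the second, choose each $c_F$ as the minimizer in \eqref{eqn:f1}. Then $\sum_FN_F(g-c_F)\lesssim[g]^2$, and so $R\lesssim(\log n)[g]^2$. By Lemma~\ref{lem:split}, $[\bar g]_\rho^2\lesssim(\log n)[g]^2$. Hence $G_K(g,c)\lesssim(\log n)[g]^2$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\kappa$ be any positive, elementwise constant coefficient, let $k\ge1$, and assume {\rm({\bf S})}. Let $B$ be any of the preconditioners \eqref{eqn:Bfict}--\eqref{eqn:Bmul}.
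\begin{enumerate}
\item If $d=2$, {\rm({\bf G2})} holds, and $G_K$ is given by \eqref{eqn:G2}, then
\[
 \cK(BA)\le C\,\frac{c_2}{c_1}\,\gamma^{-2},
\]
where $C$ is an absolute constant.
\item If $d=3$, {\rm({\bf G3})} holds, and $G_K$ is given by \eqref{eqn:G3}, then
\[
 \cK(BA)\le C\,\frac{c_2}{c_1}\,\log n,
\]
where $n$ is the largest number of edges of a face and $C$ depends only on $\gamma$ and $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
By ({\bf S}), $A$ is positive definite. Lemmas~\ref{lem:2d} and \ref{lem:3d} state that $E_K\lesssim\wG_K\lesssim\Lambda E_K$. With ({\bf S}), this gives \eqref{eqn:local} with $\alpha\simeq c_1/\Lambda$ and $\beta\simeq c_2$. Now apply Theorem~\ref{thm:abstract}.
\end{proof}

\begin{remark}\label{rem:stab}
The choice $s^K(v,v)=\kappa_K\wG_K(v|_{\partial K})$ satisfies ({\bf S}) with $c_2/c_1\lesssim\Lambda$. In two dimensions this bound is independent of $k$ and of the number and lengths of the edges. To prove it, let $v\in V_h^K$ have trace $g$, and put $q=\Pi_K^\nabla v$. Then
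\[
 E_K(g)\le2|q|_{1,K}^2+2E_K(g-q)\lesssim\kappa_K^{-1}a_h^K(v,v).
\]
If $v$ is harmonic, then also
\[
 \kappa_K^{-1}a_h^K(v,v)\lesssim|q|_{1,K}^2+\Lambda|v-q|_{1,K}^2\le\Lambda E_K(g).
\]
\end{remark}

The auxiliary problem need not be solved exactly. Let $m_K$ be the number of nodes of $K$. Then $M=\sum_Km_K^2$ is the total number of entries of the matrices $S_K$. We count exact arithmetic operations and evaluations of $\exp$ and $\log$.

\begin{corollary}\label{cor:cost}
Under the assumptions of Theorem~\ref{thm:main}, let the nodes and the matrices $S_K$ be given, and let $0<\varepsilon<1$. A randomized algorithm solves the condensed system, with high probability, to relative accuracy $\varepsilon$ in the energy norm. Its expected number of operations is
\[
 O\Big(M\log^3M\,\sqrt{\Lambda c_2/c_1}\,\log(2/\varepsilon)\Big),
\]
independently of $\kappa$.
\end{corollary}

\begin{proof}
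The graph has $O(M)$ edges, and its weights cost $O(M)$ operations. For $d=2$ this follows from Remark~\ref{rem:map}. For $d=3$ it follows from \eqref{eqn:w3}, since by Euler's formula $K$ has $O(m_K)$ incidences of nodes and faces.

Merge the nodes on $\partial\Omega$ into one vertex. Then $A_c$ is obtained from the Laplacian $\mathcal L$ of a connected graph by deleting one row and column. For a Laplacian of order $N$ with $m$ nonzero entries, \cite[Theorem 1.1]{KS} computes a Cholesky factorization of a matrix $\widetilde{\mathcal L}$ in expected time $O(m\log^3N)$. The factors have $O(m\log^3N)$ entries, and $\frac12\mathcal L\le\widetilde{\mathcal L}\le\frac32\mathcal L$ with probability $1-1/\mathrm{poly}(N)$. Using $\widetilde{\mathcal L}$ in place of $\mathcal L$ increases the condition number of $\wG^{-1}S$ by at most a factor $3$. So the preconditioned conjugate gradient method needs $O(\sqrt{\Lambda c_2/c_1}\log(2/\varepsilon))$ steps, each of cost $O(M\log^3M)$.
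\end{proof}

Finally we consider the \emph{standard stabilization} \cite{Basic,Ahmad},
\[
 s^K(v,v)=\kappa_Kh_K^{d-2}|v|_\star^2 .
\]
Here $|v|_\star$ is the Euclidean norm of the usual degrees of freedom, namely point values and averaged moments against scaled monomials. For this stabilization a star graph suffices, and ({\bf S}) is not needed.

\begin{proposition}\label{prop:dofi}
Let $d=2$ or $3$. Suppose that every element is star-shaped with respect to a ball of radius $\gamma h_K$ and has at most $m$ vertices. If $d=3$, assume also {\rm({\bf G3})}. With the standard stabilization and
\[
 G_K(g,c)=h_K^{d-2}\sum_z(g_z-c)^2,\qquad c\in\R,
\]
the preconditioners \eqref{eqn:Bfict}--\eqref{eqn:Bmul} satisfy $\cK(BA)\le C(\gamma,k,m)$.
\end{proposition}

\begin{proof}
In this proof constants depend on $\gamma$, $k$ and $m$. Take $h_K=\kappa_K=1$. Then $|v|_\star^2\simeq\sum_zv_z^2+\|Q_Kv\|_{0,K}^2$. Also $\|v\|_{0,\partial K}\lesssim|v|_\star$, where we use \eqref{eqn:f2} if $d=3$. For $q=\Pi_K^\nabla v$,
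\[
 |q|_{1,K}^2=-(Q_Kv,\Delta q)_K+(v,\partial_{\mathbf n}q)_{\partial K}\lesssim|v|_\star|q|_{1,K}.
\]
With the normalization of $q$, this gives $|q|_\star\lesssim\|q\|_{L^\infty(K)}\lesssim|v|_\star$. Applying these bounds to $v-c$ yields $a_h^K(v,v)\lesssim|v-c|_\star^2$ for every $c\in\R$. Conversely, if $c$ is the mean value of $q$, then
\[
 |v-c|_\star\le|v-q|_\star+|q-c|_\star\lesssim|v-q|_\star+|q|_{1,K}.
\]
Thus $a_h^K(v,v)\simeq\min_c|v-c|_\star^2$, and $A$ is positive definite. Minimizing over $Q_Kv$ gives $S_K\simeq\wG_K$, so Theorem~\ref{thm:abstract} applies.
\end{proof}

\section{Examples}\label{sec:ex}

This section gives three analytical examples, all with $k=1$. The first explains why we changed the auxiliary space. The other two show that the factor $\Lambda$ is necessary for $B_{\rm fict}$.

The last two examples use the contraction property of graph forms. For a nodal vector $g$, let $g^+$ have the nodal values $|g_z|$. Every graph form satisfies $\wG_K(g^+)\le\wG_K(g)$. Comparing Rayleigh quotients gives
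\[
 \cK(B_{\rm fict}A)\ge a_h(g^+,g^+)/a_h(g,g).
\]
Let $K$ be an element that does not touch $\partial\Omega$. Extend a nonconstant $g\in\B_1(\partial K)$ by zero nodal values. Let $\kappa_K\to\infty$, with the other coefficients fixed. Under ({\bf S}), for any choice of graph forms, even one that depends on $\kappa$,
\begin{equation}\label{eqn:lower}
 \liminf_{\kappa_K\to\infty}\cK(B_{\rm fict}A)\ge\frac{c_1}{c_2}\,\frac{E_K(g^+)}{E_K(g)} .
\end{equation}

\subsection{2D Examples}

In the first example, divide $\Omega=(-2,2)^2$ into unit squares, and let $0<\epsilon\le1/4$. Replace the origin by the edge from $a=(-\epsilon,-\epsilon)$ to $b=(\epsilon,\epsilon)$. Join $a$ to $(-1,0)$ and $(0,-1)$, and join $b$ to $(1,0)$ and $(0,1)$. The four central elements become two pentagons, a quadrilateral $K_a$ with vertex $a$, and a quadrilateral $K_b$ with vertex $b$. All elements are convex and contain a disc of radius $1/4$. Put $\kappa=1/\epsilon$ on $K_a\cup K_b$ and $\kappa=1$ elsewhere, and use the standard stabilization.

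Let $A_1$ be the linear finite element matrix on any triangulation of the elements without new vertices. The additive preconditioner of \cite{Zhu} with the Jacobi smoother is $B_1=\diag(A)^{-1}+A_1^{-1}$. We claim that
\[
 \epsilon^{-1}\lesssim\cK(B_1A).
\]
Let $v$ equal $1$ at the vertices of $K_b$ and $0$ at all other vertices. It is constant on $K_a$ and on $K_b$. So the proof of Proposition~\ref{prop:dofi} gives $a_h(v,v)\lesssim1$. On the other hand,
\[
 v^tB_1^{-1}v=\min_{v=u+w}\big(u^t\diag(A)u+w^tA_1w\big).
\]
The diagonal entries of $A$ at $a$ and $b$ are of order $1/\epsilon$. A triangle on the edge $ab$ has area at least $\epsilon$, so $w^tA_1w\ge(w_b-w_a)^2/(8\epsilon)$. Since $u_b-u_a+w_b-w_a=1$, we get $\epsilon^{-1}\lesssim v^tB_1^{-1}v$. Thus $\lambda_{\min}(B_1A)\lesssim\epsilon$, while $\lambda_{\max}(B_1A)\ge\lambda_{\max}(\diag(A)^{-1}A)\ge1$. This proves the claim. For the same problem, Proposition~\ref{prop:dofi} gives a bound independent of $\epsilon$.

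In the second example, cut the triangle $K$ with vertices $(\pm1,0)$ and $(0,2\gamma)$ from an interior cell $(-1,1)\times(0,2)$ of a square grid. For small $\gamma$, the mesh satisfies ({\bf G2}) with this $\gamma$. Take $g=x_1$, so that $g^+=1-x_2/(2\gamma)$. Then $E_K(g)=2\gamma$ and $E_K(g^+)=1/(2\gamma)$. The quotient of energies in \eqref{eqn:lower} is $1/(4\gamma^2)$. So the exponent of $\gamma$ in Theorem~\ref{thm:main} cannot be improved by another graph.

\subsection{3D Example}

Let $K=(0,1)^3$ be an interior cell of a cubic grid. Divide its bottom side $\{x_3=0\}$ into $N^2$ equal squares, with $N$ even. Then ({\bf G3}) holds with an absolute $\gamma$, and $n=N+3$. On the small squares, $V_h^F$ is the space of bilinear functions.

Let $g$ have the value $\sin(j\pi/2)$ at $(j/N,0,0)$, $0\le j\le N$, and the value zero at all other nodes. Then $g$ and $g^+$ vanish except on the face $F=\{x_2=0\}$ and on the strip $\{x_3=0,\ x_2<1/N\}$. Put $f=g|_{\partial F}$, so that $g^+|_{\partial F}=|f|$. Define $u$ and $u^+$ by replacing $g$ and $g^+$ on $F$ with $Hf$ and $H|f|$. By \eqref{eqn:f2}, the differences are bounded in $H_0^1(F)$. Hence $[g-u]+[g^+-u^+]\lesssim1$.

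On the bottom edge of $F$, the function $f$ is a triangle wave $\sum_{j\text{ odd}}b_j\sin(\omega_jx_1)$, with $|b_j|\le j^{-2}$ and $\omega_j=jN\pi/2$. Therefore
\[
 Hf=\sum_{j\text{ odd}}b_j\sin(\omega_jx_1)\frac{\sinh(\omega_j(1-x_3))}{\sinh\omega_j}.
\]
Together with a direct estimate on the strip, this gives $\|u\|_{0,\partial K}^2\lesssim1/N$ and $|u|_{1,\partial K}^2\lesssim N$. By interpolation $[u]\lesssim1$, and so $E_K(g)\lesssim1$.

On the other hand, $|f|\ge1/2$ on half of the bottom edge. So the first sine coefficient of $|f|$ is bounded below, and
\[
 1\lesssim\int_0^1(H|f|)^2\,dx_1\qquad\text{for }0<x_3\le1/2 .
\]
Let $x\in F$ with $1/N\le x_3\le1/2$. Consider the points $y$ of the bottom side with $x_3<y_2<2x_3$ and $|y_1-x_1|<x_3$. There $u^+(y)=0$, and the integral of $|x-y|^{-3}$ over these points is at least a constant times $1/x_3$. Integrating over $x$ gives $\log(N/2)\lesssim[u^+]^2$. Hence $\log n\lesssim E_K(g^+)/E_K(g)$ for large $N$. By \eqref{eqn:lower}, no graph removes the factor $\log n$ from Theorem~\ref{thm:main}.

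\section{Conclusion}\label{sec:con}

We have shown that a graph Laplacian is an effective auxiliary operator for the VEM without quasi-uniformity and for arbitrary jumps of the coefficient. In two dimensions the condition number depends only on the stability constants and on the height parameter $\gamma$, for every degree. In three dimensions, under ({\bf G3}) and for a fixed degree, it depends in addition on the logarithm of the number of edges of a face. The auxiliary problem can be solved approximately in nearly linear time by a randomized method.

Two questions remain open. One is the dependence on the degree in three dimensions. The other is the treatment of flat elements with long edges, which occur in unsmoothed Voronoi meshes. For such elements, Section~\ref{sec:ex} shows that a uniform bound requires more than a better choice of graph in $B_{\rm fict}$.

\end{document}
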